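# A rearranged debiased inverse-variance weighted estimator that is uniformly closer to the causal effect in two-sample summary-data Mendelian randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The debiased inverse-variance weighted (dIVW) estimator is a standard tool for Mendelian randomization with many weak instruments. Su et al. multiplied it by a modification factor and showed by Taylor expansion that the resulting mdIVW estimator has both less bias and less variance. Neither estimator has a finite mean, so we ask whether such a costless improvement exists in an exact sense: can a modification make the absolute error stochastically smaller at every parameter value? We answer this question when the ratio of outcome to exposure variances is common to the $p$ instruments. The mdIVW estimator does not have this property, nor does any estimator with a finite mean. We construct a rearranged dIVW estimator that has it for every $p\ge64$, and which is therefore no worse than the dIVW estimator under any nondecreasing loss. When the effective sample size is much larger than $p^{1/6}$, the new estimator applies the whole mdIVW correction and has the same second-order gain. The order $p^{1/6}$ is sharp. Below it, a dominating factor computed from the exposure data can apply any fraction of the correction smaller than $\log2$, and no fraction larger. The domination persists under independent instrument selection and balanced horizontal pleiotropy.

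## 1 Introduction

Observational associations between a risk factor and a disease are often confounded. Mendelian randomization (MR) addresses this by using single nucleotide polymorphisms (SNPs) as instrumental variables (IVs). A valid IV is associated with the exposure, is independent of the confounders, and has no direct effect on the outcome [1]. Most SNPs explain very little of the exposure, so an MR estimator must cope with many weak IVs [2,3].

In the two-sample summary-data design, one study gives estimates $\hat\gamma_j$ of the effects $\gamma_j$ of $p$ independent SNPs on the exposure. A second study gives estimates $\hat\Gamma_j$ of their effects on the outcome. Let $\beta_0$ be the causal effect and $\tau_0^2$ the variance of the balanced pleiotropic effects. We use two assumptions.

**Assumption 1.** The $2p$ estimates are independent, with $\hat\gamma_j\sim N(\gamma_j,\sigma^2_{\hat\gamma_j})$ and $\hat\Gamma_j\sim N(\beta_0\gamma_j,\sigma^2_{\hat\Gamma_j}+\tau_0^2)$. The variances $\sigma^2_{\hat\gamma_j}$ and $\sigma^2_{\hat\Gamma_j}$ are known. The parameters $\beta_0\in\mathbb R$, $\gamma\ne0$ and $\tau_0\ge0$ are unknown.

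**Assumption 2.** The ratio $v=\sigma^2_{\hat\Gamma_j}/\sigma^2_{\hat\gamma_j}$ does not depend on $j$.

Assumption 1 is the usual model [2,3]. Assumption 2 idealizes the case in which each study has the same sample size for all SNPs and each SNP explains a negligible share of either trait. Su et al. [4] rely on an approximate form of it in their variance comparison. As in [3,4], we write

$$\kappa=\frac1p\sum_{j=1}^p\frac{\gamma_j^2}{\sigma^2_{\hat\gamma_j}},\qquad \psi=\kappa\sqrt p,\qquad \varphi=\frac1{\kappa p}+\frac1{\kappa^2p},$$

and call $\psi$ the effective sample size.

The inverse-variance weighted (IVW) estimator [5] is attenuated by weak IVs. Ye et al. [3] removed the attenuation with the dIVW estimator

$$\hat\beta_{\rm dIVW}=\frac{\sum_j\sigma_{\hat\Gamma_j}^{-2}\hat\gamma_j\hat\Gamma_j}{\sum_j\sigma_{\hat\Gamma_j}^{-2}(\hat\gamma_j^2-\sigma^2_{\hat\gamma_j})}.$$

Xu et al. [6] stabilized its denominator by a penalty. Su et al. [4] subtracted an estimate of its leading bias, which gives the mdIVW estimator, and found that this also lowers the variance. Their result concerns terms of a Taylor expansion, because neither estimator has a finite mean. It suggests that the dIVW estimator can be improved at no cost, and we ask whether this is literally true.

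Following Hwang [7], we say that $\tilde\beta$ *universally dominates* the dIVW estimator if

$$P(|\tilde\beta-\beta_0|\le t)\ \ge\ P(|\hat\beta_{\rm dIVW}-\beta_0|\le t)\quad\text{for all }t>0\text{ and all parameter values},\tag{1}$$

with strict inequality somewhere. Inequality (1) says that the risk of $\tilde\beta$ is no larger under any loss that is nondecreasing in the absolute error. The requirement is severe. Brown and Hwang [8] proved that the usual estimator of a normal mean with identity covariance cannot be improved in this sense in any dimension, despite the Stein effect.

Earlier comparisons of IV estimators use weaker criteria. Tse [9] orders the asymptotic variances of MR estimators. Fuller [10] compares moment expansions, and Anderson et al. [11] compare expansions of concentration probabilities. In finite samples, Spiess [12] improves on the bias of two-stage least squares, and Andrews and Mikusheva [13] improve on its mean squared error by stabilizing it when the first stage is near zero. For one IV of known sign, Andrews and Armstrong [14] give an unbiased estimator and show numerically that it is less dispersed than two-stage least squares. We know of no earlier result of the form (1) for the dIVW estimator.

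In this paper we first show that a dominating estimator cannot be obtained by shrinkage alone. We then construct one by rearranging the denominator of the dIVW estimator. Finally, we determine how much of the mdIVW correction is compatible with (1).

## 2 Method

### 2.1 A necessary condition for domination

Let $U$, $W$ and $\mu$ be the vectors with entries $\hat\gamma_j/\sigma_{\hat\gamma_j}$, $\hat\Gamma_j/\sigma_{\hat\gamma_j}$ and $\gamma_j/\sigma_{\hat\gamma_j}$. Put

$$R=\|U\|,\qquad N=U^\top W/R,\qquad T=R-p/R.$$

Under Assumption 2 the modification factor of [4] equals $1-(4R^2-2p)/(RT)^2+2/(RT)$, which simplifies to $1-2/T^2$. Thus

$$\hat\beta_{\rm dIVW}=\frac NT,\qquad \hat\beta_{\rm mdIVW}=\Big(1-\frac2{T^2}\Big)\frac NT .$$

Both lack a mean because $T$ has a positive density at zero. Let $P_0$ denote the distribution of the data when $\gamma=0$ and $\tau_0=0$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold.*

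*(a) If $\tilde\beta$ satisfies (1), then $\tilde\beta$ and $\hat\beta_{\rm dIVW}$ have the same distribution under $P_0$.*

*(b) Inequality (1) fails for the mdIVW estimator and for every estimator whose mean is finite at all parameter values. It also fails for $F\hat\beta_{\rm dIVW}$ whenever $|F|\le1$ and $P_0(|F|<1)>0$.*

The proof is in Appendix A. It lets the IV strength tend to zero with the causal effect held fixed, a device also used in [13,15].

### 2.2 The rearranged debiased IVW estimator

By Theorem 1, shrinking the estimate for some samples must be paid for by inflating it for others. Samples with $T<0$ are a cheap place to pay, since there the denominator of the dIVW estimator has the wrong sign. We therefore replace $T$ by a nonnegative function $k(T)$ that exceeds $T$ and has the same distribution as $|T|$ under $P_0$.

Let $r(x)=(x+\sqrt{x^2+4p})/2$, so that $R=r(T)$. Under $P_0$ the distribution function of $T$ is $Q(x)=P\{\chi^2_p\le r(x)^2\}$. For constants $0<c\le1$ and $d\ge10$, and for $x\ge0$, define

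$$s(x)=\frac{2c}{x+d},\qquad t_+(x)=x-s(x),\qquad Q\{t_-(x)\}=Q(-x)-Q(x)+Q\{t_+(x)\}.\tag2$$

The function $t_+$ increases from $-2c/d$ to $\infty$. For the constants in Theorem 2, $t_-$ decreases from $-2c/d$ to $-\infty$. Let $k(T)$ be the unique $x\ge0$ with $T=t_+(x)$ or $T=t_-(x)$. By (2), $P_0\{k(T)>x\}=P_0(|T|>x)$. The *rearranged dIVW (rdIVW) estimator* is

$$\hat\beta_{\rm rdIVW}=\frac N{k(T)}=\frac T{k(T)}\,\hat\beta_{\rm dIVW}.$$

For $T\ge-2c/d$, and in particular whenever the dIVW denominator is positive,

$$k(T)=\tfrac12\Big\{T-d+\sqrt{(T+d)^2+8c}\Big\}.$$

This branch resembles the penalized denominator of [6]. The other branch supplies the compensation that Theorem 1 requires.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. The rdIVW estimator is well defined and universally dominates the dIVW estimator in each of the following cases:*

*(a) $p\ge64$, $c=1$ and $d=8p^{1/6}$;*

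*(b) $0<c<\log2$, $d=10$ and $p\ge p_0$, where $p_0$ depends only on $c$.*

The proof is in Appendix B. The theorem is exact and places no condition on the IV strength, the causal effect or $\tau_0$.

### 2.3 How much of the mdIVW correction can be kept

Replacing $T$ by $|T|$ already gives (1) for every $p$ (Appendix B.1), but changes the estimator only on the rare event $T<0$. The gain of the rdIVW estimator is of order $\varphi$, the order studied in [4]. To state it, put

$$\zeta=\frac\kappa{\kappa+2},\qquad V=\varphi\Big(v+\frac{2\beta_0^2}{1+\zeta}\Big),\qquad \omega=\frac{2\beta_0^2}{v(1+\zeta)+2\beta_0^2}.$$

Here $V$ is the asymptotic variance of the dIVW estimator when $\tau_0=0$. Let $\Phi$ be the standard normal distribution function.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold with $\beta_0$ and $v$ fixed and $\tau_0=0$, and let $p,\psi\to\infty$. Take the estimator of Theorem 2(b), or that of Theorem 2(a) with $\psi/p^{1/6}\to\infty$.*

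*(a) $\hat\beta_{\rm rdIVW}=\{1-2c\varphi+o_p(\varphi)\}\hat\beta_{\rm dIVW}$.*

*(b) For each $z>0$,*
$$P(|\hat\beta_{\rm rdIVW}-\beta_0|\le z\sqrt V)-P(|\hat\beta_{\rm dIVW}-\beta_0|\le z\sqrt V)=4c\varphi\,z\Phi'(z)\,C(z)+o(\varphi),$$
*where*
$$C(z)=1+\omega\Big\{z^2+\zeta^2-\frac{c(1+\zeta)}2\Big\}+\frac{\omega\zeta(1-\zeta)}3(\omega z^2+3-3\omega)\ \ge\ \frac7{16}.$$

*Both statements hold for the mdIVW estimator with $c=1$ whenever $p,\psi\to\infty$.*

The proof is in Appendix C. By part (a), $c$ is the fraction of the mdIVW correction that is applied.

Part (b) also gives the variance formula of Su et al. a meaning that does not need moments. For $c=1$, integrating its leading term against $2Vz\,dz$ gives
$$4\beta_0^2\varphi^2+4\varphi^2\{v+6\beta_0^2/(1+\zeta)\}.$$
These two terms are the squared leading bias of the dIVW estimator and the variance reduction $2\beta_0^2\Delta/\theta_2^4$ in Theorem 1 of [4]. For $\psi\gg p^{1/6}$, the rdIVW estimator therefore has the full gain of the mdIVW estimator, and it is never worse than the dIVW estimator.

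The next theorem shows that the exponent $1/6$ and the constant $\log2$ cannot be improved.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold, $p,\psi\to\infty$ and $\psi^3/\sqrt p\to\ell\in[0,\infty)$. For each $p$, let $F_p$ be a function of $\hat\gamma_1,\dots,\hat\gamma_p$ such that $F_p\hat\beta_{\rm dIVW}$ satisfies (1).*

*(a) For every $c>0$,*
$$\limsup_{p\to\infty}\ \inf_\gamma\,P(|F_p|\le1-2c\varphi)\le(1+e^{\ell/6})e^{-c},$$
*where the infimum is over all $\gamma$ with effective sample size $\psi$.*

*(b) If $F_p=1-2c\varphi+o_p(\varphi)$ uniformly over these $\gamma$, then $c\le\log(1+e^{\ell/6})$.*

The proof is in Appendix D. For $\psi=o(p^{1/6})$ the bound is $\log2$, and Theorems 2(b) and 3 attain every smaller fraction. The full correction is impossible when $\ell<6\log(e-1)$, which includes $\psi\le1.48\,p^{1/6}$.

The constants have a simple source. For $1\ll x\ll\sqrt p$, applying the fraction $c$ multiplies $P_0(T>x)$ by about $e^c$, and the extra probability must come from $\{T<-x\}$. For $x\ll p^{1/6}$ the two tails are nearly equal, so $e^c$ can be at most 2. For $x\gg p^{1/6}$ the lower tail is much heavier, and this constraint disappears.

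### 2.4 IV selection and unequal variance ratios

Suppose IVs are selected using an independent dataset. Given that dataset, the selected SNPs follow the same model. We may apply Theorem 2(a) when at least 64 are selected, and use $k(T)=|T|$ otherwise. Then (1) holds conditionally, and hence unconditionally, for any selection rule.

The proof of Theorem 2 uses Assumption 2 only to identify $N/T$ with the dIVW estimator. For arbitrary outcome variances it shows that $N/k(T)$ universally dominates the exposure-weighted estimator
$$\frac NT=\frac{\sum_j\sigma^{-2}_{\hat\gamma_j}\hat\gamma_j\hat\Gamma_j}{\sum_j\sigma^{-2}_{\hat\gamma_j}(\hat\gamma_j^2-\sigma^2_{\hat\gamma_j})}.$$

## 3 Numerical illustration

Su et al. [4] estimated the effects of coronary artery disease (CAD) and dyslipidemia on heart failure. Under Assumption 2 both factors can be computed from their reported $p$ and $\hat\psi$, because $T=\hat\psi/(1+\hat\psi/\sqrt p)^{1/2}$. Table 1 uses only these numbers and is not a reanalysis of the data.

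**Table 1.** Factors multiplying the dIVW estimate, with the constants of Theorem 2(a).

| Exposure | $p$ | $\hat\psi$ | $\hat\psi/p^{1/6}$ | mdIVW | rdIVW |
|---|---|---|---|---|---|
| CAD | 2413 | 5.05 | 1.38 | 0.914 | 0.988 |
| Dyslipidemia | 2480 | 30.90 | 8.40 | 0.9966 | 0.9985 |

The rdIVW estimator applies about 14% of the mdIVW correction for CAD and 45% for dyslipidemia. The CAD analysis lies just below the asymptotic boundary 1.48 of Theorem 4.

## 4 Discussion

The dIVW estimator can be improved under all nondecreasing losses at once. The improvement can reproduce the mdIVW correction when $\psi\gg p^{1/6}$, while the critical fraction is $\log2$ when $\psi\ll p^{1/6}$. Any such improvement must inherit the lack of a finite mean, so stabilization and universal domination are incompatible goals.

The results have limits. They concern the normal model with known variances. The constant 8 in Theorem 2(a) is conservative, and the guaranteed correction is small when $\psi$ is small. We have not determined the best fraction when $\psi$ is of exact order $p^{1/6}$, and Theorem 4 does not cover factors that also use the outcome data.

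We have also not proved domination of the dIVW estimator itself for unequal variance ratios. There the mdIVW correction can raise even the formal variance. Let $A_i=\sum_j(\sigma_{\hat\gamma_j}/\sigma_{\hat\Gamma_j})^{2i}\mu_j^2$. For strong IVs and large $|\beta_0|$, the leading part of $\Delta$ in [4] is $12A_2^2-6A_1A_3$. This is negative for two groups of SNPs whose variance ratios differ by a factor of 6 and which contribute equally to $A_2$.

## References

1. Didelez V, Sheehan N. Mendelian randomization as an instrumental variable approach to causal inference. *Stat Methods Med Res.* 2007;16:309–330.
2. Zhao Q, Wang J, Hemani G, Bowden J, Small DS. Statistical inference in two-sample summary-data Mendelian randomization using robust adjusted profile score. *Ann Stat.* 2020;48:1742–1769.
3. Ye T, Shao J, Kang H. Debiased inverse-variance weighted estimator in two-sample summary-data Mendelian randomization. *Ann Stat.* 2021;49:2079–2100.
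4. Su Y, Xu S, Ma Y, Yin P, Fung WK, Jiang H, Wang P. A modified debiased inverse-variance weighted estimator in two-sample summary-data Mendelian randomization. arXiv:2402.15086; 2024.
5. Burgess S, Butterworth A, Thompson SG. Mendelian randomization analysis with multiple genetic variants using summarized data. *Genet Epidemiol.* 2013;37:658–665.
6. Xu S, Wang P, Fung WK, Liu Z. A novel penalized inverse-variance weighted estimator for Mendelian randomization with applications to COVID-19 outcomes. *Biometrics.* 2023;79:2184–2195.
7. Hwang JT. Universal domination and stochastic domination: estimation simultaneously under a broad class of loss functions. *Ann Stat.* 1985;13:295–314.
8. Brown LD, Hwang JT. Universal domination and stochastic domination: U-admissibility and U-inadmissibility of the least squares estimator. *Ann Stat.* 1989;17:252–267.
9. Tse J. Comparing two-sample IV estimators under weak instruments. arXiv:2611.19690; 2026.
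10. Fuller WA. Some properties of a modification of the limited information estimator. *Econometrica.* 1977;45:939–953.
11. Anderson TW, Kunitomo N, Morimune K. Comparing single-equation estimators in a simultaneous equation system. *Econom Theory.* 1986;2:1–32.
12. Spiess J. Bias reduction in instrumental variable estimation through first-stage shrinkage. arXiv:1708.06443; 2017.
13. Andrews I, Mikusheva A. AI in econometric theory: an example. arXiv:2610.35831; 2026.
14. Andrews I, Armstrong TB. Unbiased instrumental variables estimation under known first-stage sign. *Quant Econ.* 2017;8:479–503.
15. Hirano K, Porter JR. Location properties of point estimators in linear instrumental variables and related models. *Econom Rev.* 2015;34:720–733.
16. Prékopa A. On logarithmic concave measures and functions. *Acta Sci Math (Szeged).* 1973;34:335–343.

## Appendix A: Proof of Theorem 1

Fix $\beta_0$ and $t$, set $\tau_0=0$ and let $\gamma\to0$. The distribution of the data tends to $P_0$ in total variation. Hence $P_0(\tilde\beta\in I)\ge P_0(\hat\beta_{\rm dIVW}\in I)$ for every compact interval $I$. The inequality extends to open intervals, to open sets and, by outer regularity, to Borel sets. Applying it to complements gives equality, which proves (a).

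Under $P_0$, $N\sim N(0,v)$ is independent of $T$, whose density is bounded, continuous and positive. Thus $P_0(|\hat\beta_{\rm dIVW}|>t)$ is of exact order $t^{-1}$ as $t\to\infty$. For the mdIVW estimator this probability is at least of order $t^{-1/3}$, so (a) excludes it.

By (a), any $\tilde\beta$ satisfying (1) has $E_0|\tilde\beta|=\infty$. When $\beta_0=\tau_0=0$, the likelihood ratios of $\gamma$ and $-\gamma$ to $P_0$ sum to $2e^{-\|\mu\|^2/2}\cosh(\mu^\top U)$, which is bounded away from zero. So $E|\tilde\beta|=\infty$ at one of these two parameter values.

Finally, if $|F|\le1$ and $F\hat\beta_{\rm dIVW}$ has the same distribution as $\hat\beta_{\rm dIVW}$, then $|F|=1$ almost surely. ∎

## Appendix B: Proof of Theorem 2

Write $q=Q'$, $h(x)=\sqrt{x^2+4p}$ and $\rho=r'=r/h=(1+x/h)/2$. Then
$$r(x)-r(-x)=x,\qquad r(x)+r(-x)=h(x),\qquad r(x)r(-x)=p.$$
The density $q$ is proportional to $r^pe^{-r^2/2}/h$. Therefore $\pi_\nu=hqe^{\nu r}$ satisfies

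$$(\log\pi_\nu)'(x)=-(x-\nu)\rho(x).\tag3$$

We also write $\mathcal E(y)=(e^y-1)/y$, with $\mathcal E(0)=1$. From B.2 onward, $p\ge64$, $0<c\le1$ and $d\ge10$.

### B.1 Reduction to one dimension

Write $U=\varepsilon Re$, where $\varepsilon=\pm1$ and $e$ is a unit vector with $\nu=e^\top\mu\ge0$. We condition on $e$. Then $(\varepsilon,T)$ has density proportional to $q(T)e^{\varepsilon\nu r(T)}$. The variable $Y=e^\top W$ is independent of $(\varepsilon,T)$ and is normal with mean $\beta_0\nu$. Its variance plays no role.

The two estimators are $Y/K_0$ and $Y/K$, where $K_0=\varepsilon T$ and $K=\varepsilon k(T)$. Let $f_0$ and $f$ be the densities of $K_0$ and $K$. Their common normalizing constant is omitted below.

**Lemma 1.** *We have $P(|Y/K-\beta_0|\le t)\ge P(|Y/K_0-\beta_0|\le t)$ for all $t>0$ if the following conditions hold:*

- *(C1) $P(a\le K\le b)\ge P(a\le K_0\le b)$ whenever $0\le a<b$ and $a+b\ge2\nu$;*
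- *(C2) $f\le f_0$ on $(-\infty,0)$;*
- *(C3) $P(|K|>b)\ge P(|K_0|>b)$ for all $b>0$;*
- *(C4) $P(-a\le K\le a+2\nu)\ge P(-a\le K_0\le a+2\nu)$ for all $a>0$.*

*Proof.* Let $G(x)=P(|Y-\beta_0x|\le t|x|)$. We need $EG(K)\ge EG(K_0)$. It suffices to show $P(K\in\mathcal L)\ge P(K_0\in\mathcal L)$ for each nonempty level set $\mathcal L=\{G>u\}$, $u>0$.

Marginals of log-concave functions are log-concave [16], so $G$ is log-concave on each open half-line. Thus $\mathcal L$ meets each half-line in an interval. Since $Y-\beta_0x$ is normal with mean $\beta_0(\nu-x)$,

$$G(x')\ge G(x)\quad\text{if }|x'-\nu|\le|x-\nu|\text{ and }|x'|\ge|x|.\tag4$$

Let $(b_1,b_2)$ be the positive part of $\mathcal L$. By (4), $b_1+b_2\ge2\nu$. If $\mathcal L$ has no negative part, (C1) finishes the proof.

Otherwise let $(-a_2,-a_1)$ be its negative part. By (4), $-x\in\mathcal L$ implies $[x,x+2\nu]\subset\mathcal L$ for $x>0$. Hence $b_1\le a_1$ and $b_2\ge a_2+2\nu$. Up to endpoints, $\mathcal L$ is then obtained from $[2\nu-b_2,b_2]$ by removing $[-b_1,b_1]$ and a disjoint subset of $(-\infty,0)$. Apply (C4), (C3) and (C2) to these three sets. The case $b_2=\infty$ follows by taking limits. ∎

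For $k(T)=|T|$ and $x>0$, both $f(x)-f_0(x)$ and $f_0(-x)-f(-x)$ equal $2q(-x)\sinh\{\nu r(-x)\}$. Since $G(x)\ge G(-x)$, this choice satisfies (1) for every $p$.

### B.2 Two properties of the density of $T$

Put $S(x)=p\{z-\operatorname{arsinh}z\}$, where $z=x/(2\sqrt p)$.

**Lemma 2.** *(a) If $0\le\nu\le b/2$, then $\pi_\nu(2\nu-b)\ge e^{S(b)}\pi_\nu(b)$. In particular, $q(-b)\ge e^{S(b)}q(b)\ge q(b)$.*

*(b) For $x\ge0$, $E_0\{r(-x)-R\mid T<-x\}\le1$.*

*Proof.* By (3),
$$\log\frac{\pi_\nu(2\nu-b)}{\pi_\nu(b)}=\int_0^{b-\nu}y\{\rho(\nu+y)-\rho(\nu-y)\}\,dy.$$
This decreases in $\nu\ge0$, because $\rho'=2p/h^3$ is positive, even and decreasing on $(0,\infty)$. At $\nu=b/2$, two integrations by parts show that it equals
$$p\int_0^b\frac{y(b-y)}{h(y)^3}\,dy=p\int_0^b\Big\{\frac1{h(0)}-\frac1{h(y)}\Big\}dy=S(b).$$

For (b), note that $r(-x)\le\sqrt p$. The conditional log-density of $r(-x)-R$ therefore has derivative at most $p^{-1/2}-y$ at $y$. So this variable is stochastically smaller than an $N(p^{-1/2},1)$ variable conditioned to be positive. The latter has mean at most $p^{-1/2}+\sqrt{2/\pi}<1$. ∎

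### B.3 The shift inequality

Let $H_\nu(x)=\int_{t_+(x)}^xq(y)e^{\nu r(y)}dy$.

**Lemma 3.** *If $0\le a<b$ and $0\le2\nu\le a+b$, then $H_\nu(b)\le H_\nu(a)$.*

*Proof.* Put $\bar x=(a+b)/2$, $u=(b-a)/2$, $\eta=u/(\bar x+d)\in(0,1)$, $\bar\rho=\rho(\bar x)$ and $\bar\zeta=2\bar\rho-1=\bar x/h(\bar x)$. Write $s_x=s(x)$. Then
$$s_0\le\frac15,\qquad \frac{s_a}{s_b}=\frac{1+\eta}{1-\eta},\qquad us_a\le\frac{2\eta}{1-\eta},\qquad us_b\le\frac{2\eta}{1+\eta}.$$

Let $w(y)=e^{-\bar\rho(y-\bar x)^2/2}/h(y)$. By (3), the logarithmic derivative of $qe^{\nu r}/w$ is at most $-(y-\bar x)\{\rho(y)-\bar\rho\}\le0$. Both endpoints of $[t_+(x),x]$ increase with $x$. It is therefore enough to prove the inequality with $w$ in place of $qe^{\nu r}$. After a change of variables it reads

$$s_b\int_0^1e^{\bar\rho us_bt}g_b(t)\,dt\le s_a\int_0^1e^{-\bar\rho us_at}g_a(t)\,dt,\qquad g_x(t)=\frac{e^{-\bar\rho s_x^2t^2/2}}{h(x-ts_x)}.\tag5$$

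*Comparison of $g_a$ and $g_b$.* Let $a'=a-ts_a$ and $b'=b-ts_b$. Then $2u\le b'-a'\le2.04u$ and $a'+b'\ge2(\bar x-s_0)$. Also

$$\frac{h(b')}{h(a')}-1=\frac{(b'-a')(a'+b')}{h(a')\{h(a')+h(b')\}}.\tag6$$

The denominator is at least $8p$. It is at most $\{3h(a')^2+h(b')^2\}/2\le2\{h(\bar x)^2+s_0^2\}$, because $3a^2+b^2\le4\bar x^2$.

If $\bar x\ge s_0$, then (6) is at least $2\eta(\bar x^2-s_0^2)/\{h(\bar x)^2+s_0^2\}$. If $\bar x<s_0$, then (6) is at least $-1.05\eta/p$, and $\bar\zeta^2\le0.01/p$. In both cases (6) is at least $2\eta(\bar\zeta^2-1/p)$. Moreover $s_a^2-s_b^2\le0.16\eta$. Hence
$$\frac{g_a(t)}{g_b(t)}\ge\{1+2\eta(\bar\zeta^2-1/64)\}(1-0.08\eta)\ge J:=1+\eta(1.8\bar\zeta^2-0.12).$$

*Comparison of the integrals.* We have $(\log g_b)'\le s_b/(4\sqrt p)<0.01$. The probability density proportional to $g_b$ therefore has distribution function at least $(e^{0.01t}-1)/(e^{0.01}-1)\ge t/1.01$. So it is stochastically smaller than the uniform distribution on $[0,1.01]$. With $\rho_*=1.01\bar\rho$, the ratio of the right side of (5) to the left side is at least
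$$J\,\frac{1+\eta}{1-\eta}\,\frac{\mathcal E\{-2\rho_*\eta/(1-\eta)\}}{\mathcal E\{2\rho_*\eta/(1+\eta)\}}\ \ge\ J\,\frac{1+(1-\rho_*)\eta}{1+(2\rho_*-1)\eta}.$$
Here we used $\mathcal E(-y)\ge1/(1+y)$ for $y\ge0$ and $\mathcal E(y)\le1/(1-y/2)$ for $0\le y<2$.

The last expression is at least 1 if
$$1.8\bar\zeta^2-0.12\ge\frac{1.515\bar\zeta-0.485}{1+(1-\rho_*)\eta}.$$
The denominator lies in $[0.99,1.5]$, so the right side is at most $\max(1.54\bar\zeta-0.48,\ 1.01\bar\zeta-0.32)$. The quadratics $1.8y^2-1.54y+0.36$ and $1.8y^2-1.01y+0.2$ have negative discriminants, which completes the proof. ∎

### B.4 Two sufficient conditions

Put $M=H_0$ and $m=-M'=q(t_+)t_+'-q$. Lemma 3 gives $m\ge0$. The first condition is

$$m(x)\le q(-x)\{1-e^{-r(-x)}\}\quad\text{for all }x\ge0.\tag A$$

Under (A), the function $Q(-x)-M(x)$ has a negative derivative and tends to zero. Hence $t_-$ is well defined and decreases from $-s(0)$ to $-\infty$.

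For the second condition, define
$$\chi(x)=xs(x)\Big\{\rho(x)+\frac1{4p}\Big\},\qquad \Omega(x)=c\,\frac{x+1}{x+d}\,\mathcal E\{\chi(x)\},$$
$$L(x)=\max\Big\{\tfrac{31}{32}r(-x),\ 2r(t_-(x))-x\Big\}.$$
The function $L$ is decreasing, and $0<L\le h$. The condition is

$$\Omega(x)h(x)/L(x)\le e^{S(x)}\quad\text{for all }x\ge0.\tag B$$

By (3), $-(\log q)'(y)\le\chi(x)/s(x)$ for $y\le x$. Therefore $M\le qs\,\mathcal E(\chi)$ and $m/q\le e^\chi\{1+2c/(x+d)^2\}-1$. Using $\chi\le2.01$ and $e^\chi\le(1+\chi)\mathcal E(\chi)$, we obtain

$$\frac{(x+1)M(x)}{2q(x)}\le\Omega(x),\qquad \frac{m(x)}{q(x)}\le\Omega(x)\Big\{2\rho(x)+\frac1{2p}\Big\}.\tag7$$

**Lemma 4.** *Conditions (A) and (B) imply (C1)–(C4) for every $\nu\ge0$.*

*Proof.* For $x>0$, with $t_\pm=t_\pm(x)$,
$$f_0(\pm x)=q(x)e^{\pm\nu r(x)}+q(-x)e^{\mp\nu r(-x)},$$
$$f(\pm x)=\{q(x)+m(x)\}e^{\pm\nu r(t_+)}+\{q(-x)-m(x)\}e^{\pm\nu r(t_-)}.$$

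*Proof of (C1).* Since $e^{\nu r(t_-)}\ge1$,

$$f(x)-f_0(x)\ge-H_\nu'(x)-m(x)+q(-x)\{1-e^{-\nu r(-x)}\}.\tag8$$

If $\nu\ge1$, the right side is at least $-H_\nu'(x)$ by (A), and Lemma 3 gives (C1).

Let $\nu\le1$ and put $\lambda(x)=1-e^{-\nu r(t_+(x))}$, a nonnegative nondecreasing function. Direct substitution gives
$$-H_\nu'(x)-m(x)=-\lambda(x)H_\nu'(x)-q(x)\big[e^{\nu\{r(x)-r(t_+)\}}-1\big].$$
Here $r(x)-r(t_+)\le s(x)$, and
$$e^{s(x)}-1\le\frac2{x+9}\le\frac p{p+x+\sqrt p}\le\frac{r(-x)}{1+r(-x)}\le1-e^{-r(-x)}.$$
By convexity in $\nu$, it follows that $e^{\nu s(x)}-1\le1-e^{-\nu r(-x)}$. Since $q(x)\le q(-x)$, (8) now yields $f-f_0\ge-\lambda H_\nu'$. Finally, by Lemma 3,
$$-\int_a^b\lambda H_\nu'=\lambda(a)\{H_\nu(a)-H_\nu(b)\}+\int_a^b\lambda'(x)\{H_\nu(x)-H_\nu(b)\}\,dx\ge0.$$

*Proof of (C2).* Let $\delta(x)=f_0(-x)-f(-x)$. We bound it in two ways, each using $q(x)\le q(-x)$. First,
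$$\delta(x)\ge q(-x)\{e^{\nu r(-x)}-1\}-q(x)\{e^{-\nu r(t_+)}-e^{-\nu r(x)}\}\ge q(-x)\{e^{\nu r(-x)}-e^{\nu s(x)}\},$$
where $s(x)/r(-x)\le2(x+\sqrt p)/\{p(x+d)\}\le1/32$.

Second, let $l=r(t_-)\le r(t_+)$. Then $f(-x)\le\{q(x)+q(-x)\}e^{-\nu l}$. By the arithmetic–geometric mean inequality,
$$\delta(x)\ge q(-x)\{e^{\nu r(-x)}-2e^{-\nu l}+e^{-\nu r(x)}\}\ge q(-x)\big[e^{\nu r(-x)}-e^{-\nu\{2l-r(x)\}}\big].$$
Together the two bounds give

$$\delta(x)\ge q(-x)e^{\nu r(-x)}\{1-e^{-\nu L(x)}\}\ge0.\tag9$$

*Proof of (C3).* The difference $P(|K|>b)-P(|K_0|>b)$ is
$$D(b)=2\int_{t_+(b)}^bq\cosh(\nu r)-2\int_{t_-(b)}^{-b}q\cosh(\nu r).$$
Both intervals have $q$-mass $M(b)$, and each endpoint of the first exceeds the corresponding endpoint of the second. Hence $D(b)\ge0$, strictly if $\nu>0$.

*Proof of (C4).* With $b=a+2\nu$, the claim is $D(b)\le\int_a^b\delta$. Put
$$\Lambda=\frac{2(1-e^{-\nu b})\{1-e^{-\nu L(b)}\}}{b\,h(b)}.$$
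Since $\rho\le1/2$ on the negative axis, (3) gives $\pi_\nu(-a-y)\ge\pi_\nu(-a)e^{-by/2}$ for $0\le y\le2\nu$. By (9) and the monotonicity of $L$ and $h$,

$$\int_a^b\delta\ge\Lambda\,\pi_\nu(-a).\tag{10}$$

Let $\bar r=E_0\{R\mid t_-(b)<T<-b\}$. By Lemma 2(b), $r(-b)-1\le\bar r\le r(-b)$. Jensen's inequality and the identity $2\cosh x-2\cosh y=e^x(1-e^{y-x})(1-e^{-x-y})$ give
$$D(b)\le2M(b)\big[\cosh\{\nu r(b)\}-\cosh(\nu\bar r)\big]\le M(b)e^{\nu r(b)}\{1-e^{-\nu(b+1)}\}\{1-e^{-\nu h(b)}\}.$$
Apply $1-e^{-\alpha y}\le\alpha(1-e^{-y})$, valid for $\alpha\ge1$ and $y\ge0$, to the last two factors. Then (7), (B) and Lemma 2(a) give
$$D(b)\le\Lambda\,\frac{\Omega(b)h(b)}{L(b)}\,\pi_\nu(b)\le\Lambda\,\pi_\nu(-a).$$
With (10) this proves (C4). ∎

Lemmas 1 and 4 give (1) after averaging over $e$. The inequality is strict at $\beta_0=0$, since $G$ is then a strictly increasing function of $|x|$ and $D>0$.

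### B.5 Verification of (A) and (B)

Consider the simpler inequality

$$\frac{32}{31}\,\frac{\Omega(x)}{1-\rho(x)}\le e^{S(x)}.\tag{11}$$

It implies (B) at $x$, because $r(-x)/h(x)=1-\rho(x)$. It also implies (A) at $x$. Indeed, (7), (11) and Lemma 2(a) give

$$\frac{m(x)}{q(-x)}\le2\rho(x)\{1-\rho(x)\}=\frac{2p}{h(x)^2}\le\frac p{p+h(x)}\le1-e^{-r(-x)}.\tag{12}$$

With $z=x/(2\sqrt p)$ we have $1/(1-\rho)\le4(1+z^2)$. Hence the left side of (11) is always at most $14(1+z^2)$.

*Case (a).* Write $x=\xi p^{1/6}$, so that $z\le\bar z:=\xi/8$. Put $\hat\rho=\{1+\bar z/(1+\bar z^2)^{1/2}\}/2$. The left side of (11) is at most
$$B_1(\xi)=\frac{32}{31(1-\hat\rho)}\,\frac{\xi+1/2}{\xi+8}\;\mathcal E\Big\{\frac{\xi(2\hat\rho+1/128)}{\xi+8}\Big\}.$$
The function $(z-\operatorname{arsinh}z)/z^3$ is decreasing and $pz^3=64\bar z^3$. So the right side is at least
$$B_2(\xi)=\exp\{64(\bar z-\operatorname{arsinh}\bar z)\}.$$
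Both $B_1$ and $B_2$ are increasing, and direct evaluation gives the following bounds.

| Interval for $\xi$ | $[0,2.5]$ | $[2.5,3]$ | $[3,3.5]$ | $[3.5,4.5]$ | $[4.5,6]$ |
|---|---|---|---|---|---|
| $B_1$ at the right end, at most | 0.99 | 1.23 | 1.50 | 2.15 | 3.45 |
| $B_2$ at the left end, at least | 1 | 1.36 | 1.69 | 2.27 | 5.3 |

At $\xi=6$ we have $14(1+\bar z^2)<22<B_2$. Beyond this point the logarithmic derivative in $\bar z$ is at most 1 for $14(1+\bar z^2)$ and at least 12 for $B_2$. Thus (11) holds for all $x\ge0$.

*Case (b).* Fix $\theta$ with $\max(1/2,e^c-1)<\theta<1$, and let $p$ be large.

For $x\ge p^{1/4}$, the bound $S(x)\ge0.1\,p\min(z^3,z)$ gives (11). By (12), also $m(x)\le q(-x)/2$ there.

Uniformly for $x\le p^{1/4}$, we have $\rho(x)\to1/2$, $r(-x)/\sqrt p\to1$ and $\Omega(x)\le e^c-1+o(1)$. By (7), $m(x)\le\theta q(-x)$, which gives (A) in this range.

We now have $m(x)\le\theta q(-x)$ for all $x\ge0$. Integrating gives $Q\{t_-(x)\}\ge(1-\theta)Q(-x)$. By Lemma 2(b) and Markov's inequality,
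$$r(-x)-r(t_-(x))\le1/(1-\theta).$$
Hence $h/L\to1$ uniformly for $x\le p^{1/4}$, so that $\Omega h/L<1$ there. This proves (B) and completes the proof of Theorem 2. ∎

## Appendix C: Proof of Theorem 3

### C.1 The conditional density of $T$

Here we condition on $U/R$ and put $\nu=\mu^\top U/R$. Then $T$ has density proportional to $\pi_\nu/h$, and $N\sim N(\beta_0\nu,v)$ is independent of $T$.

Let $\nu_0=\varphi^{-1/2}=\kappa p/(p+\kappa p)^{1/2}$. Both $\mu^\top U/(\kappa p)-1$ and $R^2/(p+\kappa p)-1$ have fourth moment $O(\varphi^2)$. Hence $|\nu/\nu_0-1|\le\varphi^{1/8}$ outside an event of probability $o(\varphi)$. All estimates below are uniform over such $\nu$. Since $\nu/h(\nu)=\kappa/(\kappa+2)+o(1)$, we may take $\zeta=\nu/h(\nu)$, and we abbreviate $\rho=\rho(\nu)=(1+\zeta)/2$.

The conditional log-density of $R$ has second derivative at most $-1$, and its mode is within 1 of $r(\nu)$. As $r'\ge1/2$ on $(0,\infty)$, it follows that $P(|T-\nu|>\log\nu)=o(\nu^{-2})$.

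Let $n_\rho$ be the $N(0,1/\rho)$ density. By (3) and Taylor expansion, uniformly for $|\xi|\le3\log\nu$, the density of $T-\nu$ at $\xi$ is

$$C_\nu\,n_\rho(\xi)\Big[1-\frac{\zeta^2\xi+\zeta(1-\zeta^2)\xi^3/6}\nu+o(\nu^{-1})\Big],\qquad C_\nu\to1.\tag{13}$$

### C.2 The factor and the gain

The hypotheses give $d=o(\nu_0)$, because $\nu_0^2\ge\min(\psi^2,p)/2$. By C.1, $T/\nu_0\to1$ in probability. For $T>0$ the factor $T/k(T)$ equals $1-2c/[k(T)\{k(T)+d\}]$. This proves (a).

For (b), let $G(x)=P(|N-\beta_0x|\le t|x|)$ with $t=z\sqrt V$, and put $\sigma_*^2=v+\beta_0^2/\rho$. Since $t\nu/\sigma_*\to z$, we may replace $z$ by $t\nu/\sigma_*$. Let $H(x)=P\{x-s(x)<T<x\}$. By Fubini's theorem and the tail bound in C.1,

$$E\{G(k(T))-G(T)\}=\int_{|\xi|\le2\log\nu}G'(\nu+\xi)H(\nu+\xi)\,d\xi+o(\nu^{-2}).\tag{14}$$

From (13) and $s(\nu+\xi)=s(\nu)\{1-\xi/\nu+o(|\xi|/\nu)\}$,
$$H(\nu+\xi)=C_\nu s(\nu)n_\rho(\xi)\Big[1+\frac{(c\rho-1-\zeta^2)\xi-\zeta(1-\zeta^2)\xi^3/6}\nu+o\Big(\frac{1+|\xi|}\nu\Big)\Big].$$

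Let $Z$ be standard normal. Let $G_0(\xi)$ and $g(\xi)$ be the distribution function and density of $|\sqrt vZ+\beta_0\xi|$, evaluated at $z\sigma_*$. Both are even in $\xi$, and
$$G'(\nu+\xi)=G_0'(\xi)+\frac{z\sigma_*}\nu\{\xi g(\xi)\}'+O\Big(\frac{1+\xi^2}{\nu^2}\Big).$$
The leading term in (14) vanishes because $G_0'$ is odd.

If $\xi$ has density $n_\rho$, then $\sqrt vZ+\beta_0\xi$ has variance $\sigma_*^2$ and squared correlation $\omega$ with $\xi$. Conditioning on its value gives
$$\int\xi G_0'n_\rho=-2z\Phi'(z)\,\omega,\qquad \int\xi^3G_0'n_\rho=-2z\Phi'(z)\,\frac{\omega(\omega z^2+3-3\omega)}\rho,$$
$$z\sigma_*\int(\xi g)'n_\rho=z\sigma_*\rho\int\xi^2g\,n_\rho=2z\Phi'(z)(\omega z^2+1-\omega).$$
Since $\nu s(\nu)\to2c$, (14) equals $4c\nu^{-2}z\Phi'(z)C(z)+o(\nu^{-2})$. Averaging over $\nu$ proves the expansion. The bound on $C(z)$ follows from $\zeta^2-(1+\zeta)/2\ge-9/16$.

For the mdIVW estimator the denominator is $T/(1-2/T^2)$. Near $\nu$ its inverse function is $x-2/x+O(x^{-3})$, so the same proof applies with $c=1$. ∎

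## Appendix D: Proof of Theorem 4

Under $P_0$, $N\sim N(0,v)$ is independent of $U$. By Theorem 1(a), $F_pN/T$ and $N/T$ have the same characteristic function. Thus
$$E_0\exp(-uF_p^2/T^2)=E_0\exp(-u/T^2)\quad\text{for all }u\ge0,$$
and $|F_p/T|$ has the same distribution as $1/|T|$ under $P_0$.

Put $g(x)=P_0(|F_p|\le1-2c\varphi\mid T=x)$. For $x>0$ and $x'=x/(1-2c\varphi)$,

$$\int_x^\infty gq\le P_0(|F_p/T|<1/x')=P_0(|T|>x').\tag{15}$$

By (3), $\pi_0'(y)=-yr(y)q(y)$. The function $|y|r(y)=|r(y)^2-p|$ increases with $|y|$ on each half-line. Integrating over the two tails gives

$$P_0(|T|>x')\le\frac{q(x')}{x'\rho(x')}+\frac{q(-x')}{x'\rho(-x')}.\tag{16}$$

The hypotheses imply $\kappa\to0$ and $\nu_0\sim\psi$. Uniformly over $|x/\nu_0-1|\le2\varphi^{1/8}$ and bounded $y$, we have $\rho(\pm x')\to1/2$ and $x'=x+\{2c+o(1)\}/\nu_0$. By (3), also
$$\frac{q(x+y/\nu_0)}{q(x)}\to e^{-y/2},\qquad \frac{q(-x')}{q(x')}=\exp\Big\{\int_0^{x'}\frac{w^2}{h(w)}dw\Big\}\to e^{\ell/6}.$$
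For each fixed $A>0$, (15) and (16) therefore give, uniformly over these $x$,

$$\frac12\int_0^Ag(x+y/\nu_0)\,e^{-y/2}\,dy\le(1+e^{\ell/6})e^{-c}+o(1).\tag{17}$$

Now let $T$ have its distribution at effective sample size $\psi$. By Appendix C.1, $T$ lies in the stated range with probability tending to one. By (13), $Eg(T+y/\nu_0)=Eg(T)+o(1)$ uniformly for $0\le y\le A$. Put $x=T$ in (17) and take expectations. Letting $p\to\infty$ and then $A\to\infty$ gives
$$\limsup Eg(T)\le(1+e^{\ell/6})e^{-c}.$$

If $\mu$ is drawn uniformly from the sphere $\|\mu\|^2=\kappa p$, then $U$ is spherically symmetric. Its distribution given $T$ is then the same as under $P_0$. So $Eg(T)$ is the average of $P(|F_p|\le1-2c\varphi)$ over that sphere, and it is at least the infimum. This proves (a).

For (b), we may assume $c>0$. Apply (a) with any $c'\in(0,c)$. The probability tends to one uniformly, so $e^{c'}\le1+e^{\ell/6}$. Let $c'$ increase to $c$. ∎
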